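# HOW FAR GAUSSIAN TAIL DOMINATION SURVIVES AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider independent symmetric real random variables, each with tails below those of a centered Gaussian variable. Does their sum have tails below those of the Gaussian sum? Le Calvez, Delyon and Juditsky use such a comparison to analyse a tracking algorithm. We construct examples showing that it fails at every level $\lambda>0$. When the Gaussian sum has unit variance, we prove that the worst excess probability, over all numbers of terms, weights and laws, is $\exp(-(13+4\sqrt3+o(1))\lambda^2/2)$ as $\lambda\to\infty$. For three or more equal weights, the comparison holds exactly above an absolute level, which we do not compute. Finally we deduce a corrected form of their lemma.

## 1. INTRODUCTION

Confidence regions for a linear filter are often calibrated by replacing each noise with a Gaussian noise of heavier tails. This is done in [4] for satellite navigation, and in [6] for the $d$-dimensional tracking model

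$$\theta_{t+1}=\theta_t+\gamma w_t,\qquad y_t=\theta_t+e_t. \tag{1}$$

Let $\hat\theta_{t,m}$ be the mean of the last $m$ observations and $\bar\Phi$ the standard Gaussian tail. Suppose that the noise vectors are independent and symmetric, and that $\|e_t\|_\infty/\sigma_e$ and $\|w_t\|_\infty$ have tails at most $2\bar\Phi$. The risk bound of [6] rests on its Lemma 3. For the windows whose bias term is at most their noise term, this lemma asserts that

$$P\big(\|\hat\theta_{t,m}-\theta_t\|_\infty\ge\lambda\sigma_e\sqrt{2/m}\big)\le2\bar\Phi(\lambda). \tag{2}$$

Behind (2) is a scalar question. Call $X$ *$a$-dominated* if it is symmetric and $P(|X|\ge x)\le2\bar\Phi(x/a)$ for all $x\ge0$. Call $S=X_1+\dots+X_n$ a *dominated sum* if the $X_j$ are independent and $a_j$-dominated, with weights $a_j>0$ and $\sum a_j^2=1$. Is it true that

$$P(S\ge\lambda)\le\bar\Phi(\lambda)\ ? \tag{3}$$

Birnbaum's theorem [3] gives (3) for all $\lambda>0$ when the $X_j$ are unimodal, and it is known that his theorem needs some such assumption. Without it, the best constant factor we know of is the 2 of Kahane's contraction principle [7]. See [1] for comparisons up to constants between sums of vectors. Sharp Gaussian bounds exist for particular summands, such as signs [2] and uniform variables [5], and [8] gives a bound for signs which is equivalent to $\bar\Phi$ at infinity.

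In this paper we study

$$Q(\lambda)=\sup_S P(S\ge\lambda)-\bar\Phi(\lambda),$$

where $S$ ranges over all dominated sums. We show that $Q(\lambda)>0$ for every $\lambda>0$, and that $Q(\lambda)=\bar\Phi(\lambda)^{\kappa+o(1)}$ as $\lambda\to\infty$, with

$$\kappa=13+4\sqrt3\approx19.93.$$

Kahane's factor 2 thus becomes $1+\exp(-(6+2\sqrt3+o(1))\lambda^2)$, and this exponent cannot be improved. We also prove (3) itself above a threshold, for any fixed set of at least three weights.

## 2. GAIN VS LOSS

Let $\varphi_a$ be the $\mathcal N(0,a^2)$ density, $\varphi=\varphi_1$ and $b_j^2=1-a_j^2$. The positive constants $c,C$ may change from line to line. By quantile coupling, we take $X_j$ to be an odd nondecreasing function of $G_j\sim\mathcal N(0,a_j^2)$, with $|X_j|\le|G_j|$ and the $G_j$ independent.

We use two classical facts. Let $S'$ be a sum of independent symmetric $X_j'$, with $|X_j'|$ stochastically larger than $|X_j|$. Then, for convex $\psi$ and $\lambda>0$,

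$$E\psi(S)\le E\psi(S'),\qquad P(S\ge\lambda)\le2P(S'\ge\lambda). \tag{4}$$

The first holds because $\psi(s+x)+\psi(s-x)$ increases with $|x|$. The second is the contraction principle [7, Theorem 4.4].

For $0<u<1$, the variable $(1-u)X_j+uG_j$ is $a_j$-dominated and has a bounded density. It tends to $X_j$ as $u\to0$. Our upper bounds are continuous in $\lambda$, so it suffices to prove them for bounded densities. In that case

$$D_j(y)=\bar\Phi(y/a_j)-P(X_j\ge y)$$

is odd and Lipschitz, the density of $X_j$ is $\varphi_{a_j}+D_j'$, and

$$0\le D_j(y)\le\min(2a_j,\,a_j^2/y)\,\varphi_{a_j}(y),\qquad y>0. \tag{5}$$

Expanding the convolution of the densities gives

$$D_S(\lambda):=\bar\Phi(\lambda)-P(S\ge\lambda)=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\Gamma_I(\lambda). \tag{6}$$

Here $\Gamma_I$ is the convolution of $D_j$ for one $j\in I$, of $D_l'$ for the other $l\in I$, and of $\varphi_{a_l}$ for $l\notin I$. For $n\ge2$, the term $I=\{j\}$ is

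$$\Delta_j=\int_0^\infty D_j(y)\,\varphi_{b_j}(\lambda-y)\big(1-e^{-2\lambda y/b_j^2}\big)\,dy\ge0. \tag{7}$$

Thus pulling mass toward the origin across $y$ causes a "loss" of probability, and the mirror move across $-y$ causes a smaller "gain". To violate (3), one variable must hide the loss of another.

## 3. THE EXAMPLE

Take two weights $a,b$, and $0<h<\lambda/2$. Put $X_1=G_1$ and $X_2=G_2$, except that

- $X_1=\lambda\,\mathrm{sign}(G_1)$ when $\lambda\le|G_1|\le\lambda+h$,
- $X_2=0$ when $|G_2|\le h$.

By symmetry and Taylor's formula, replacing $G_2$ by $X_2$ changes the probability of reaching $\lambda$ by at most $\frac{h^3}3\varphi_b(0)\max_{|x-\lambda|\le h}|\varphi_a'(x)|$.

Next replace $G_1$ by $X_1$, and let $0<s\le h$. At $G_1=\lambda+s$ nothing is lost, since $X_2$ has no mass in $[-s,0)$. At $G_1=-\lambda-s$ we gain the event $2\lambda\le X_2<2\lambda+s$. Hence

$$P(S\ge\lambda)-\bar\Phi(\lambda)\ge\frac{h^2}2\varphi_a(\lambda+h)\varphi_b(2\lambda+h)-\frac{h^3}3\varphi_b(0)\max_{|x-\lambda|\le h}|\varphi_a'(x)|. \tag{8}$$

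This is positive for small $h$. For large $\lambda$, take $h=c\lambda^{-1}e^{-2\lambda^2/b^2}$ with $c$ small. The right side is then at least $c\lambda^{-2}\exp(-\frac{\lambda^2}{2a^2}-\frac{6\lambda^2}{b^2})$. Since

$$\min_{a^2+b^2=1}\Big(\frac1{a^2}+\frac{12}{b^2}\Big)=(1+2\sqrt3)^2=\kappa, \tag{9}$$

we obtain, for large $\lambda$,

$$Q(\lambda)\ge c\lambda^{-2}e^{-\kappa\lambda^2/2}. \tag{10}$$

Two identically distributed terms also violate (3) at any given level. Take $a=b$ and round both variables near 0, at a cost $O(h^3)$. Then round both near $\pm\lambda$, with no loss and a gain of order $h^2$.

At small levels the failure is more general. For any $n\ge2$ weights, round each $G_j$ toward zero to a multiple of $\lambda$. With $Z=S-X_1$, as $\lambda\to0$,

$$P(|S|<\lambda)=P(S=0)\le\lambda E\varphi_{a_1}(Z)+\lambda\varphi_{a_1}(0)P(Z=0)=\lambda\big(\varphi(0)+o(1)\big). \tag{11}$$

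This is asymptotically half the Gaussian value.

Atoms are not essential in these examples. One may build them at a slightly larger level and regularize as in Section 2.

## 4. A BOUND FOR THE TAIL PROBABILITY

The example has the best possible exponent, whatever the number of terms.

**Theorem 1.** *We have $Q(\lambda)>0$ for every $\lambda>0$, and*

$$Q(\lambda)=\exp\big(-(13+4\sqrt3+o(1))\lambda^2/2\big)\qquad\text{as }\lambda\to\infty.$$

**Theorem 2.** *Let $S$ be a dominated sum.*

*(a) For every $\eta>0$ there is $\lambda_1(\eta)$ such that (3) holds whenever $n\ge3$, $\min_j a_j\ge\eta$ and $\lambda\ge\lambda_1(\eta)$.*

*(b) For every $\varepsilon\in(0,1]$ there are $\eta(\varepsilon)>0$ and $\lambda_2(\varepsilon)$ such that (3) holds whenever $\sum_{j:\,a_j\le\eta(\varepsilon)}a_j^2\ge\varepsilon$ and $\lambda\ge\lambda_2(\varepsilon)$.*

Remark: For equal weights, (a) and (b) together give one absolute threshold for all $n\ge3$. By Section 3, no threshold exists for $n=2$.

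We first treat two terms, then prove Theorem 2, and finally combine the cases.

### Two terms

**Lemma 1.** *If $n=2$ and both weights are at least $\eta$, then $P(S\ge\lambda)\le\bar\Phi(\lambda)+C\lambda^{-2}e^{-\kappa\lambda^2/2}$ for $\lambda\ge C$, where $C$ depends only on $\eta$.*

*Proof.* Let the weights be $a,b$. Write $A=D_1$, $B=D_2$, and let $p,q$ be the densities of $X_1,X_2$. On $(0,\infty)$ define

$$\alpha(x)=2e^{-2\lambda x/b^2},\qquad d\mathcal A=A(x)\varphi_b(\lambda-x)\,dx,$$

$$\beta(y)=2e^{-2\lambda y/a^2},\qquad d\mathcal B=B(y)\varphi_a(\lambda-y)\,dy.$$

With $y=\lambda-x$, formula (6) reads

$$D_S(\lambda)=\int\big[A(x)\varphi_b(y)+B(y)\varphi_a(x)+A(x)B'(y)\big]\,dx.$$

Let $J_0,J_1,J_2$ be the integrals over $[0,\lambda]$, $(\lambda,\infty)$ and $(-\infty,0)$. Since $A(0)=B(0)=0$, integration by parts of the last term produces no boundary terms on these intervals. In particular, $J_2$ is $J_1$ with the variables exchanged.

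*The middle interval.* Take $\chi(x)=\beta(\lambda-x)$ on $[0,\lambda/3]$, $\chi(x)=1-\alpha(x)$ on $[2\lambda/3,\lambda]$, and $\chi$ affine in between. For large $\lambda$, $0\le\chi\le1$. Integrating $(1-\chi)AB'$ by parts gives

$$J_0=\int_0^\lambda\big[\chi Aq+(1-\chi)Bp+(1-\chi)A\varphi_b+\chi B\varphi_a-\chi'AB\big]\,dx,$$

where $B,q,\varphi_b$ are evaluated at $y$.

Drop the first two terms. In the last one, use $A\le2\varphi_a/\lambda$ for $x\ge\lambda/2$ and $B\le2\varphi_b/\lambda$ for $x\le\lambda/2$, which follow from (5). This bounds $J_0$ below by integrals against $\mathcal A$ and $\mathcal B$. The coefficient of $d\mathcal B(y)$ is at least

$$1-C\alpha(\lambda-y)\ \text{ on }[0,\lambda/3],\qquad\beta(y)\ \text{ on }[\lambda/3,\lambda]. \tag{12}$$

Indeed, it is at least $1/3$ on $[\lambda/3,\lambda/2]$, and on $[\lambda/2,2\lambda/3]$ we use the convexity of $\beta$. The bound for $\mathcal A$ is symmetric.

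*The outer intervals.* For $x\ge\lambda$, evaluate $B,q,\varphi_b$ at $x-\lambda$ instead. Then

$$J_1=\int_\lambda^\infty Aq\,dx-\frac12\int_0^\infty\beta\,d\mathcal B.$$

Put $r=\varphi_a/\varphi_b$, $k=2/b^2$ and $v=(A-krB)_+$. We have $r'/r\le x/b^2$. Where $v>0$, we also have

$$v'\ge(k-1)r\varphi_b-krq-kr'B,\qquad0\le krB+v/2\le A\le a^2r\varphi_b/x.$$

Therefore

$$\Big(\frac{v^2}{2r}\Big)'\ge\Big(k-1-\frac{a^2}{b^2}\Big)v\varphi_b-kvq=kv\Big(\frac{\varphi_b}2-q\Big).$$

The left side has a nonpositive integral over $(\lambda,\infty)$, since $v^2/r\to0$ at infinity. Hence $\int Aq\ge\int vq\ge\frac12\int v\varphi_b\ge\int\alpha v\varphi_b$, and

$$J_1\ge\int_\lambda^\infty\alpha\,d\mathcal A-\frac{1+k\alpha(\lambda)}2\int_0^\infty\beta\,d\mathcal B. \tag{13}$$

*The total.* Combine (12), (13) and the symmetric bound for $J_2$. The coefficient of $d\mathcal B(y)$ is nonnegative for $y\ge\lambda/3$. For smaller $y$ it is at least $1-e^{-2\lambda y}-C\alpha(\lambda-y)$. This is nonnegative on $[1/\lambda,\lambda/3]$. On $[0,1/\lambda]$ it is at least $\lambda(y-h)/2$, with $h=C\alpha(\lambda)/\lambda$.

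On $[0,2h]$ the density of $\mathcal B$ has derivative at least $-C\varphi_a(\lambda)$, because $B\ge0$ and $B'\ge-\varphi_b$. Pairing $y$ with $2h-y$ gives

$$\int_0^{2h}(y-h)\,d\mathcal B\ge-Ch^3\varphi_a(\lambda).$$

Treating $\mathcal A$ in the same way, we get

$$D_S(\lambda)\ge-C\lambda^{-2}\big[\alpha(\lambda)^3\varphi_a(\lambda)+\beta(\lambda)^3\varphi_b(\lambda)\big].$$

We conclude by (9). ∎

### Proof of Theorem 2(a)

The loss (7) gives little weight to the neighborhood of $y=0$, and the example exploits this. The next lemma shows that an interaction between three variables carries the same small weight.

**Lemma 2.** *Let $F_1,F_2,F_3$ be Lipschitz functions on $\mathbb R$, each supported in an interval of length 2, with $F_l'\ge-1$. Put $V_l=\int|F_l(y)|\min(1,|y|)\,dy$. Then, with $C$ absolute,*

$$\|F_l'\|_1\le4,\qquad\|F_l\|_1\le C\sqrt{V_l},\qquad\|F_1*F_2'*F_3'\|_\infty\le C\sum_{j<l}\sqrt{V_jV_l}.$$

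*Proof.* The first bound follows from $\int F_l'=0$. It gives $|F_l|\le2$. Hence $\|F_l\|_1\le4s+V_l/s$ for $0<s\le1$, and we take $s=\sqrt{V_l}/2$.

The map $y\mapsto y+F_l(y)$ is nondecreasing from the supporting interval onto itself. Its generalized inverse $\tau_l$ sends Lebesgue measure to $(1+F_l')\,dy$. Put $u_l(s)=|s-\tau_l(s)|$. Now $|F_l(y)|$ is the measure of the set of $s$ such that $y$ lies between $s$ and $\tau_l(s)$. At least a third of that segment satisfies $|y|\ge|s|/2$, so

$$\int u_l(s)\min(1,|s|)\,ds\le6V_l.$$

We can write $F_1*F_2'*F_3'(x)=\int M(s_1,s_2,s_3)\,ds$ over the product of the intervals. Here $M$ is the alternating sum of $1_{\{y_1+y_2+y_3\le x\}}$ over the eight choices $y_l\in\{s_l,\tau_l(s_l)\}$.

Consider the region where $|s_3|$ is the smallest of the $|s_l|$, and fix $\rho>0$. Where $u_2\le\rho u_1$, we have $M=0$ unless $|y_1+s_2+y_3-x|\le\rho u_1$ for one of the four choices of $(y_1,y_3)$. Integrate in $s_2$, then in $s_3$, which ranges over a set of measure at most $2\min(1,|s_1|)$. This part contributes at most $C\rho V_1$.

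Likewise, the part $u_2>\rho u_1$ contributes at most $CV_2/\rho$. Optimize over $\rho$ and add the three regions. ∎

In the rest of this proof constants depend only on $\eta$. Note that $n\le\eta^{-2}$. Put

$$\Delta=\sum_j\Delta_j,\qquad\Lambda_k(y)=(1-|y-k|)_+\quad(k\in\mathbb Z),\qquad\chi_j=\sum_{k\ge a_j^2\lambda/2}\Lambda_k.$$

The function $\chi_j$ is nondecreasing and, for large $\lambda$, vanishes on $(-\infty,1]$. Thus $\varphi_{a_j}+(\chi_jD_j)'$ is the density of a variable stochastically smaller than $G_j$. Let $S^\circ$ be the sum of independent such variables. By monotonicity,

$$D_{S^\circ}(\lambda)\ge\max_j\Delta_j^\circ,\qquad\text{where }\ \Delta_j^\circ=(\chi_jD_j)*\varphi_{b_j}(\lambda)\le\frac{\Delta_j}{1-e^{-2\lambda}}.$$

Subtract the expansions (6) for $S$ and $S^\circ$, and let $\mathcal R$ collect the differences with $|I|\ge2$. For large $\lambda$,

$$D_S(\lambda)\ge\Delta-\Big(1-\frac1n\Big)\sum_j\Delta_j^\circ+\mathcal R\ge\frac\Delta{2n}+\mathcal R. \tag{14}$$

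Decompose every $D_l$ and every $\varphi_{a_l}$ with the partition of unity $(\Lambda_k)$. Then $\mathcal R$ is a sum of terms indexed by $I$ and $k\in\mathbb Z^n$, where $|\sum k_l-\lambda|\le n$ and $k_j<a_j^2\lambda/2$ for some $j$.

Let $N_l=e^{C(1+|k_l|)}\varphi_{a_l}(k_l)$. By (5), $F_l=\Lambda_{k_l}D_l/N_l$ satisfies the assumptions of Lemma 2. Also $\Lambda_{k_l}\varphi_{a_l}/N_l$ is 1-Lipschitz. Each term of $\mathcal R$ is therefore at most

$$C\prod_lN_l\ \sum_{j<l}\sqrt{V_jV_l} \tag{15}$$

in absolute value. For $|I|\ge3$ we use the last bound of Lemma 2, and $L^1$ norms for the other factors. For $|I|=2$ we move the derivative onto a Gaussian factor, which exists as $n\ge3$, and use the second bound.

By (7) and oddness, $\Delta\ge c\int_{\mathbb R}|D_l(y)|\min(1,|y|)\varphi_{b_l}(\lambda-y)\,dy$. Hence

$$V_l\le\frac{e^{C(\lambda+|k|)}\Delta}{\varphi_{a_l}(k_l)\varphi_{b_l}(\lambda-k_l)}.$$

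Choose $x$ within distance $n$ of $k$ with $\sum x_l=\lambda$, and put $v_l=x_l-a_l^2\lambda$. Then $\sum v_l=0$ and $|v|\ge c\lambda$. Expression (15) is at most

$$\Delta\exp\Big(C(\lambda+|v|)-\frac12\min_{j<l}q_{jl}(v)\Big),\qquad q_{jl}(v)=\sum_r\frac{v_r^2}{a_r^2}-\frac{v_j^2}{2a_j^2b_j^2}-\frac{v_l^2}{2a_l^2b_l^2}.$$

By Cauchy–Schwarz, $\sum_rv_r^2/a_r^2\ge v_j^2/(a_j^2b_j^2)$, with equality only if $v_r/a_r^2$ is constant over $r\ne j$. As $n\ge3$, equality for both $j$ and $l$ forces $v=0$. By compactness, $q_{jl}(v)\ge c|v|^2$.

Summing over $k$ gives $|\mathcal R|\le Ce^{-c\lambda^2}\Delta$. So (14) is nonnegative for large $\lambda$. ∎

### Proof of Theorem 2(b)

Fix $\varepsilon$. We consider sequences of dominated sums and levels such that

$$\lambda\to\infty,\qquad\eta\to0,\qquad\sum_{j\in J}a_j^2\ge\varepsilon,\quad\text{where }J=\{j:a_j\le\eta\}.$$

It suffices to show that (3) cannot fail all along such a sequence. The estimates below hold far enough along it. In particular, $a_j^2+a_l^2\le1-\varepsilon/2$ for all $j\ne l$.

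We use Cramér's exponential tilting. With $z=\lambda+it$, put

$$f_j(t)=e^{-a_j^2\lambda^2/2}Ee^{zX_j},\qquad g_j(t)=e^{-a_j^2\lambda^2/2}Ee^{zG_j},\qquad f=\prod_jf_j.$$

Then $|f_j|\le1$, $|g_j|=e^{-a_j^2t^2/2}$, and

$$g_j-f_j=2ze^{-a_j^2\lambda^2/2}\int_0^\infty D_j(y)\sinh(zy)\,dy.$$

Let $\nu_j$ be the measure $2\lambda e^{-a_j^2\lambda^2/2}D_j(y)\sinh(\lambda y)\,dy$ on $(0,\infty)$. Its mass is $\delta_j=1-f_j(0)$. Put $L_j=\lambda e^{\lambda^2/2}\Delta_j$, $\delta=\sum\delta_j$ and $L=\sum L_j$. Using $|\sinh zy|\le\frac{|z|}\lambda\sinh\lambda y$, and completing the square in (7), we obtain

$$|g_j-f_j|\le\Big(1+\frac{t^2}{\lambda^2}\Big)\delta_j,\qquad\int\varphi_{b_j}(y-a_j^2\lambda)\,d\nu_j\le L_j\le C\delta_j. \tag{16}$$

We may assume $L>0$, since otherwise $S$ is standard Gaussian.

For a nonempty set $I$ of indices, put $S_I=\sum_IX_j$ and $s_I^2=\sum_Ia_j^2$. Let $\mu_I$ be the law of $S_I-s_I^2\lambda$ weighted by $\exp(\lambda S_I-s_I^2\lambda^2/2)$. Its mass is $\prod_I(1-\delta_j)$. Introduce the probability density $\pi_\lambda(x)=\lambda^2x_+e^{-\lambda x}$. Applying (4) to positive parts gives

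$$\int\pi_\lambda(y-x)\,d\mu_I(y)\le\int\pi_\lambda(y-x)\varphi_{s_I}(y)\,dy\qquad\text{for all }x. \tag{17}$$

In particular, an interval of length $1/\lambda$ has $\mu_I$-mass at most $C/(\lambda s_I)$.

The high frequencies are controlled by the following lemma.

**Lemma 3.** *Suppose that $\delta$ stays bounded. Put $\vartheta=\max(\eta,1/\lambda)$ and $T=\lambda/(\sqrt\vartheta L)$. With constants depending only on $\varepsilon$ and the bound on $\delta$, we have, for $R\ge C$,*

$$\int_{R\le|t|\le T}|f(t)|\frac\lambda{|z|}\,dt\le Ce^{-cR^2}+C\vartheta L.$$

*Proof.* Note that $T/\lambda\to\infty$. Fix $j\in J$ and drop the index from $a_j,b_j,X_j,G_j$. Put

$$h_j=\frac{L_j}{\lambda\min(1,\lambda a)},\qquad U=|G-X|,\qquad W=e^{\lambda\max(G,X)-a^2\lambda^2/2}.$$

*A bound on displacements.* We claim that

$$E[W;\,U>u]\le C(h_j/u)^{1/3},\qquad0<u\le1/\lambda. \tag{18}$$

Let $\tilde P$ have density $e^{\lambda G-a^2\lambda^2/2}$, so that $G\sim\mathcal N(a^2\lambda,a^2)$ under $\tilde P$. By symmetry, the left side of (18) is at most $2\tilde P(G>0,U>u)$. Since $D_j(y)=P(X<y\le G)$ for $y>0$, (16) gives

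$$L_j\ge\tilde E\Big[1_{G>0}\int_X^G\lambda e^{-\lambda(G-y)}(1-e^{-2\lambda y})\varphi_b(y-a^2\lambda)\,dy\Big].$$

On $\{U>u\}$, keep only $y\in[G-u/2,G]$. This yields

$$h_j\ge cu\,\tilde E[Y;\,G>0,U>u],\qquad Y=\min(1,G/a)\,e^{-C(G-a^2\lambda)^2}.$$

We have $\tilde P(G>0,Y\le s^2)\le Cs$. Indeed, each factor of $Y$ lies in $(0,s]$ with probability at most $Cs$. For the first this follows from the bound on the density of $G$. For the second it follows from Markov's inequality, as $a$ is small. Thus

$$\tilde P(G>0,U>u)\le Cs+\frac{Ch_j}{us^2},$$

and optimizing over $s$ proves (18). It follows that

$$|g_j-f_j|\le2E[W\min(1,|z|U)]\le C(|z|h_j)^{1/3}. \tag{19}$$

*An integral bound.* We next show that

$$\int_{-T}^T|f_j|^6\,dt\le C/a_j\qquad\text{if }Th_j\le1. \tag{20}$$

Let $\rho$ be the measure with density $e^{\lambda X-a^2\lambda^2/2}\le W$ with respect to $P$. Its mass is at most 1. Take six copies and put

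$$\Sigma=X^{(1)}+X^{(2)}+X^{(3)}-X^{(4)}-X^{(5)}-X^{(6)}.$$

We bound the $\rho^{\otimes6}$-mass of the event that $\Sigma$ lies in a given interval of length $1/T$. At the cost of a factor 6, suppose that the first copy has the smallest $U$. Fix the other five, and let $u$ be the smallest of their $U$'s.

If $u\le1/\lambda$, then $G^{(1)}$ is confined to an interval of length $1/T+2u$, and $\rho\le e\tilde P$ on $\{U\le u\}$. If $u>1/\lambda$, we use (17) with $I=\{j\}$. In both cases the first copy contributes at most $\frac Ca\big(\frac1T+\min(u,\frac1\lambda)\big)$. By (18),

$$\int\min(u,1/\lambda)\,d\rho^{\otimes5}\le\int_0^{1/\lambda}\min\big(1,C(h_j/s)^{5/3}\big)\,ds\le Ch_j.$$

So the mass is at most $C/(aT)$. Now (20) follows from

$$\int e^{-t^2/(2T^2)}|f_j|^6\,dt=\sqrt{2\pi}\,T\int e^{-T^2\Sigma^2/2}\,d\rho^{\otimes6}.$$

*The product.* Call $j\in J$ good if $\delta_j\le4a_j^2\delta/\varepsilon$ and $L_j\le4a_j^2L/\varepsilon$. The squares of the good weights sum to at least $\varepsilon/2$. For good $j$ we have $h_j\le C\vartheta a_jL/\lambda$, so $Th_j\le1$.

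Set aside the six largest good weights. Let $a_*$ be the smallest of them and $h_*=\vartheta a_*L/\lambda$. For every other good $j$ and $|t|\ge C$,

$$|f_j|\le\max\big(e^{-a_j^2t^2/4},\ C(|z|h_*)^{1/3}\big).$$

This follows from (16) if $a_j|t|\le1$, and from (19) otherwise. Either three of these indices obey the second bound, or all but two obey the first. Hence

$$|f|\le e^{-ct^2}+C|z|h_*\prod_{\text{six indices}}|f_j|.$$

By Hölder's inequality and (20), the last term contributes at most $C\lambda h_*/a_*=C\vartheta L$ to the integral. ∎

At low frequencies we need the interactions to be small compared with $L$.

**Lemma 4.** *If $L\to0$, then $\sum_{j<l}\delta_j\delta_l\le CL^{1+\varepsilon/4}$.*

*Proof.* Put $s=y-a_j^2\lambda$. By (5) and $\lambda\le(y+|s|)/a_j^2$, the density of $\nu_j$ is at most $(1+2|s|/a_j)\varphi_{a_j}(s)$. Thus $\nu_j(|s|\ge r)\le Ce^{-r^2/(2a_j^2)}$.

Let $\varepsilon/8\le\alpha\le1-\varepsilon/8$ and $r\ge2$. If $a_j^2\le\alpha$, then $e^{-r^2/(2a_j^2)}\le(a_j^2/\alpha)e^{-r^2/(2\alpha)}$. Using (16) on $\{|s|<r\}$, we get

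$$\sum_{j:\,a_j^2\le\alpha}\delta_j\le CLe^{r^2/(2(1-\alpha))}+Ce^{-r^2/(2\alpha)}.$$

For $r^2=2\alpha(1-\alpha)\log(1/L)$, the right side is $CL^{1-\alpha}$.

Order the weights decreasingly, and apply this with $\alpha=a_1^2+\varepsilon/8$ and with $\alpha=a_2^2+\varepsilon/8$. Then

$$\sum_{j<l}\delta_j\delta_l\le\delta\sum_{l\ge2}\delta_l\le CL^{2-a_1^2-a_2^2-\varepsilon/4}\le CL^{1+\varepsilon/4}.\qquad∎$$

We now use Selberg's majorant [9]. The indicator of a compact interval has a continuous majorant, at $L^1$ distance $2\pi/T$ from it, whose Fourier transform vanishes outside $[-T,T]$. By mixing over intervals $[0,s]$, the same holds for $H(x)=e^{-\lambda x}1_{x\ge0}$.

Since $e^{\lambda^2/2}P(S\ge\lambda)=\int H\,d\mu_{\{1,\dots,n\}}$, Fourier inversion and Lemma 3 give, for bounded $\delta$ and $C\le R\le T$,

$$\lambda e^{\lambda^2/2}P(S\ge\lambda)\le\int_{-R}^RK(t)f(t)\,dt+Ce^{-cR^2}+o(L). \tag{21}$$

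Here

$$|K-K_0|\le\frac\lambda T=o(L),\qquad K_0(t)=\frac{\lambda e^{-it\lambda}}{2\pi z}.$$

*First step: along a sequence violating (3), $\delta\to0$.* Consider any sequence with $\delta\to\delta_0\in(0,\infty)$. Split the indices into two sets, each with $s_I^2\ge\varepsilon/3$. By (17), along a subsequence the two measures $\mu_I$ converge weakly. Their limits have densities $p_1\le\varphi_{s_1}$ and $p_2\le\varphi_{s_2}$, with $s_1^2+s_2^2=1$. One of the limits has mass at most $e^{-\delta_0/2}$.

Pass to the limit in (21), then let $R\to\infty$. As $p_1,p_2\in L^2$, we obtain

$$\limsup\frac{P(S\ge\lambda)}{\bar\Phi(\lambda)}\le\frac{p_1*p_2(0)}{\varphi(0)}.$$

The right side is less than 1, which excludes a finite positive limit for $\delta$. It is also at most $\sqrt{3/\varepsilon}\,e^{-\delta_0/2}$.

If $\delta\to\infty$, choose $\delta_0$ so that this last bound is less than $1/2$. Replace every $D_j$ by $(\delta_0/\delta)D_j$. The new dominated sum $S'$ satisfies $P(S'\ge\lambda)<\bar\Phi(\lambda)/2$ along a subsequence. By (4), $S$ then satisfies (3). So this case is excluded too.

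*Second step.* Now $L\to0$. Take $R=L^{-\varepsilon/40}$ and

$$\bar f=\prod_jg_j-\sum_j(g_j-f_j)\prod_{l\ne j}g_l.$$

Telescoping the product twice, and using (16) and Lemma 4, gives

$$\int_{-R}^R|f-\bar f|\,dt\le CR^5L^{1+\varepsilon/4}=o(L).$$

Moreover $|\bar f|\le C(1+t^2)e^{-\varepsilon t^2/4}$ and $e^{-cR^2}=o(L)$. Thus (21) becomes

$$\lambda e^{\lambda^2/2}P(S\ge\lambda)\le\int_{\mathbb R}K_0\bar f\,dt+o(L)=\lambda e^{\lambda^2/2}\bar\Phi(\lambda)-L+o(L).$$

Hence (3) eventually holds, a contradiction. ∎

### Proof of Theorem 1

Positivity and the lower bound are (8) and (10). For the upper bound, fix $\varepsilon<1/2$ and $\eta=\eta(\varepsilon)$. By Theorem 2(b), we need only consider $S=sS'+Z$, where $Z$ collects the terms of weight at most $\eta$ and $1-s^2<\varepsilon$. Here $S'$ is a dominated sum with all weights at least $\eta$.

For $\ell$ above a threshold depending only on $\eta$,

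$$P(S'\ge\ell)\le\bar\Phi(\ell)+e^{-\kappa\ell^2/2}.$$

This follows from the definition for one term, from Lemma 1 for two terms, and from Theorem 2(a) otherwise. Conditioning on $Z$, we get for large $\lambda$

$$P(S\ge\lambda)\le E\bar\Phi\Big(\frac{\lambda-Z}s\Big)+e^{-\kappa\lambda^2/2}Ee^{\kappa\lambda Z}+P(Z>\lambda/2).$$

The function $x\mapsto\bar\Phi((\lambda-x)/s)$ is convex up to $\lambda$ and concave afterwards. Continuing it by its tangent at $\lambda$ gives a convex majorant, which exceeds it by at most $(x-\lambda)_+$. Apply (4) to this majorant and to exponentials:

$$Q(\lambda)\le e^{-\lambda^2/(2\varepsilon)}+e^{-(\kappa-\varepsilon\kappa^2)\lambda^2/2}+e^{-\lambda^2/(8\varepsilon)}.$$

As $\varepsilon$ is arbitrarily small, the theorem follows. ∎

## 5. APPLICATION TO TRACKING

We return to model (1), under the hypotheses of Lemma 3 of [6]:

- the vectors $e_t,w_t$ are all independent, with symmetric laws,
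- $P(\|e_t\|_\infty\ge\sigma_ex)\le2\bar\Phi(x)$ and $P(\|w_t\|_\infty\ge x)\le2\bar\Phi(x)$ for $x\ge0$,
- $\gamma^2(m-1)(2m-1)\le6\sigma_e^2$, which is the condition on the bias used in its proof.

Remark: Elsewhere [6] also prescribes the covariances $\sigma_e^2I$ and $I$. Together with the tail bounds, these would force every coordinate to be Gaussian. The lemma does not list them among its hypotheses, and we do not impose them.

**Corollary.** *There is an absolute constant $\lambda_0$ such that, under these assumptions, for all $d$, $m\le t$ and $\lambda\ge\lambda_0$,*

$$P\big(\|\hat\theta_{t,m}-\theta_t\|_\infty\ge\lambda\sigma_e\sqrt{2/m}\big)\le2d\,\bar\Phi(\lambda).$$

*The factor $d$ cannot be replaced by a smaller constant. The restriction on $\lambda$ cannot be removed, even for $d=1$ and $\gamma=0$.*

*Proof.* The case $m=1$ is immediate. For $m\ge2$,

$$\hat\theta_{t,m}-\theta_t=\frac1m\sum_{j=1}^me_{t-m+j}-\frac\gamma m\sum_{j=1}^{m-1}j\,w_{t-m+j}.$$

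After division by $\sigma_e\sqrt{2/m}$, each coordinate is a dominated sum. It has $m$ weights $(2m)^{-1/2}$ and the $m-1$ weights $j\,(2\sum_{l<m}l^2)^{-1/2}$, $1\le j<m$. There are at least three weights, they depend only on $m$, and their maximum tends to 0 as $m\to\infty$. Apply Theorem 2(b) for large $m$ and Theorem 2(a) for the remaining $m$, then sum over the coordinates.

For the factor $d$, let each of $e_t/\sigma_e$ and $w_t$ be a standard Gaussian scalar times an independent vector of independent signs. Choose $\gamma$ to give equality in the third assumption. As $m\to\infty$, the central limit theorem shows that the probability tends to $1-(1-2\bar\Phi(\lambda))^d$. This is equivalent to $2d\bar\Phi(\lambda)$ for large $\lambda$.

Finally take $d=1$, $\gamma=0$ and any $m\ge2$, and apply (11) at level $\sqrt2\lambda$. As $\lambda\to0$, the complementary event has probability at most $(\sqrt2+o(1))\lambda\varphi(0)$. The inequality would require at least $(2+o(1))\lambda\varphi(0)$. ∎

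## 6. CONCLUSION

Gaussian tail domination of independent symmetric variables can be lost under summation at every level. The worst excess has exponent $13+4\sqrt3$, which two terms already attain. For any fixed set of at least three weights, there is no excess at high levels. The tracking inequality (2) is therefore false under the hypotheses of its lemma, and becomes true above an absolute level once multiplied by $d$. Our thresholds are not explicit, and the exact order of $Q(\lambda)e^{\kappa\lambda^2/2}$ remains to be found.
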